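# PULSE: Achieving the Optimal Latency of Synchronous Multi-Model Training under Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vehicular Federated Learning (FL) increasingly trains several models on the same vehicles, with an edge server aggregating each model synchronously. Every aggregation waits for stragglers, but a waiting vehicle can work on another model. We determine how much of the delay can be recovered in this way in large fleets, for independent processing times with increasing failure rate. First, one training sequence, fixed in advance and shared by all vehicles, is asymptotically optimal, even against preemptive schedulers that know all processing times. Second, when no single task dominates, we obtain the optimal latency and the capacity region explicitly. For $N$ identical vehicles and many rounds, the optimal time $T$ to advance every model by one round solves $\mathbb E[N^{S/T}]=N$, where $S$ is one vehicle's work for one round of every model. The law extends to several vehicle classes, unequal numbers of rounds and partial aggregation. Third, it is attained by Phase-staggered Uniform List SchEduling (PULSE), whose sequence uses no knowledge of the distributions. When vehicles carry many tasks, a linear program also gives an asymptotically optimal task assignment.

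## I. Introduction

Connected vehicles may train models for perception, traffic prediction and driver monitoring at the same time. In the hierarchical FL framework HEART of Yang et al. [1], an edge server (ES) aggregates each model synchronously, while each vehicle works through its tasks in a chosen sequence. Those authors identify this sequence as a design variable. They minimize latency with an evolutionary task assignment and a greedy ranking that rewards agreement between the vehicles' sequences. Their work leaves open what the smallest possible latency is, and whether agreement is the right principle. We answer both questions asymptotically for random processing times.

### A. Investigations on Multi-Model Training and Synchronization Delay

The multi-model schedulers in [1]–[3] are evaluated mainly by experiment. For a single model, synchronous training is known to be optimal up to logarithmic factors in several regimes [4]. Measurements on GPUs show substantial barrier delays, with the slowest worker changing from one barrier to the next [5].

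A common order is optimal for deterministic jobs with a single round [6], and order-preserving policies have extremal properties for statistically identical parallel jobs [7]. In an open first-come-first-served fork-join queue with $N$ servers and light tails, delay grows like $\log N$ [8], with a constant given by the Cramér–Lundberg exponent [9]. Combined heuristically with Little's law, this suggests the simplest case of our formula. It gives no bound on other schedules, and here each round is released by the completion of the previous one. Work on such closed systems gives structural properties [10] and conditions for scalability [11].

Our answer uses effective sizes, which originate with Hui [12]. Kleinberg, Rabani and Tardos [13] and Gupta et al. [14] used them to obtain constant-factor approximations for one-shot stochastic load balancing. To our knowledge, no sharp latency law over all schedules was known for heterogeneous multi-round tasks.

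### B. Motivation and Overview of the Methodology

A scheduler may preempt, let some models run ahead, or react to slow vehicles. The main difficulty is to bound all these options at once. We do so in two steps. The number of possible aggregation orders is small compared with the number of possible straggler patterns, so every order meets almost all of its likely obstructions. A charging argument then shows that, in every order, these obstructions add up to at least one explicit quantity.

The matching schedule combines classical ideas: interval conditions for deadlines [15], virtual clocks [16], random delays [17] and sorted rounding [18]. Table I summarizes the comparison.

**Table I: A summary of related works**

| Studies | Setting | Compared against | Guarantee |
|---|---|---|---|
| [1]–[3] | Multi-model FL | Baselines | Empirical latency |
| [8], [9] | Open fork-join queue | One policy only | Order; sharp constant |
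| [13], [14] | One-shot load balancing | Fixed assignments | Constant factor |
| This paper | Heterogeneous multi-round tasks | All clairvoyant schedules | $1+o(1)$ |

### C. Summary of Contributions

- *Optimality of a Common Sequence:* Adaptivity, foreknowledge and vehicle-specific orders give no first-order gain over one fixed list (Theorem 1).
- *Exact Latency Law and Capacity Region:* An explicit effective load determines the optimum within a sharp factor of 2. It is asymptotically exact when there are many rounds and no task dominates (Theorem 2, Corollary 1).
- *Joint Assignment and Sequencing:* When vehicles carry many tasks, PULSE is asymptotically optimal over all fixed assignments and all schedules (Theorem 3).

Section II gives the model and Section III the latency functionals. Section IV presents PULSE and the theorems, Section V evaluates the law, and Section VI concludes. The proofs are in the Appendix.

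## II. Background and Preliminaries

An ES serves vehicles $n\in[N]$ and tasks $j\in[J]$. Task $j$ has $K_j\ge1$ rounds (edge iterations), and its round $k$ needs $X_{n,j,k}\ge0$ time units of vehicle $n$. This time is zero if the task is not assigned to the vehicle.

First rounds are released at time 0. Each later round is released when the previous round of its task closes. A released round may close once all but at most $s$ vehicles have completed it, and its unfinished work is then discarded. Thus $s=0$ is fully synchronous aggregation.

A vehicle works on one round at a time and may preempt. The *latency* is the last closing time. We write $T^{\rm opt}$ for the minimum latency when all $X_{n,j,k}$ are known in advance.

**Assumption 1 (Processing Times).** The $X_{n,j,k}$ are independent, and their laws do not depend on $k$. Each has increasing failure rate (IFR), meaning that $x\mapsto\Pr(X>x)$ is log-concave on $\mathbb R$.

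This covers constant, uniform and truncated Gaussian times, and the shifted exponential model of [2]. Put $\Lambda_{nj}(\theta)=\log\mathbb E e^{\theta X_{n,j,1}}$.

**Assumption 2 (Vehicle Classes).** The fleet consists of $C$ classes of sizes $N_c$. Vehicles in a class have the same laws.

A vehicle $n$ in class $c$ has *level* $\ell_n=\ell_c=\log\frac{N_c}{s+1}$. Fix $\kappa\ge K_{\max}/K_{\min}$ and let

$$
\ell=\min_n\ell_n,\qquad \Gamma=\lceil 2CJ\kappa\ell\rceil,\qquad \Delta=\frac{\log\Gamma}{\ell}. \tag{1}
$$

We assume $\ell\ge1$ and $\Delta\le1/20$. The regime of interest is $\Delta\to0$. It holds, for example, when $s=0$, the classes have comparable sizes and $CJ\kappa=N^{o(1)}$. All constants in $O(\cdot)$ are absolute, so the bounds are uniform in the laws and in the number of rounds.

**Remark 1 (Scope).** We study the synchronous edge layer of [1]. Upload time is included in $X_{n,j,k}$, as in [2]. Vehicles stay in coverage, and energy budgets are not modeled.

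## III. Multi-Task Scheduling with a Common Sequence

### A. Modeling the Time Overhead of a Sequence

A *list* $\sigma$ orders all $R=\sum_jK_j$ rounds, keeping each task's rounds in order. A round is *pending* on a vehicle from its release until the vehicle completes it or it closes. Under the *list rule*, every vehicle always serves its earliest-listed pending round, and rounds close as soon as allowed. Let $T(\sigma)$ be the resulting latency.

Identify rounds with their positions $i\in[R]$. Let $\pi(i)$ be the position of the previous round of the same task, or 0 for a first round. For $0\le a\le b\le R$, set

$$
I(a,b)=\{i:\pi(i)\ge a,\ i\le b\},\qquad W_n(a,b)=\sum_{i\in I(a,b)}X_{n,i}.
$$

If rounds close in the order $\sigma$, the rounds in $I(a,b)$ must be processed between the $a$-th and $b$-th closings. We measure their work by the entropic value-at-risk [20],

$$
\rho_u(W)=\inf_{\theta>0}\frac{u+\log\mathbb Ee^{\theta W}}{\theta}.
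$$

**Definition 1 (Value of a List).** Let $\rho^n(a,b)=\rho_{\ell_n}(W_n(a,b))$ and $\rho(a,b)=\max_n\rho^n(a,b)$. A *chain* is a sequence $0=a_0<\dots<a_p=R$. Define

$$
V(\sigma)=\max_{\text{chains}}\sum_{t=1}^p\rho(a_{t-1},a_t),\qquad V^*=\min_\sigma V(\sigma).
$$

### B. Modeling the Effective Load

**Definition 2 (Effective Load).** Let $u>0$. For a task set $A$ with nonzero work on vehicle $n$, let $\theta_{n,A}$ solve $\sum_{j\in A}\Lambda_{nj}(\theta)=u$. Define

$$
\Phi_n(u)=\max_A\ \sum_{j\in A}K_j\frac{\Lambda_{nj}(\theta_{n,A})}{\theta_{n,A}},\qquad \Phi=\max_n\Phi_n(\ell_n). \tag{2}
$$

A vehicle without work has $\Phi_n=0$, and we assume $\Phi>0$. Unless stated otherwise, $u=\ell_n$.

By Lemma 2, it suffices to maximize over the at most $J$ *top sets* $\{j:K_j\ge k\}$. For one class and $K_j=K$, this gives $\Phi=KT$, where

$$
\mathbb E\,e^{\ell S/T}=e^{\ell},\qquad S=\sum_jX_{1,j,1}. \tag{3}
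$$

**Definition 3 (Fine Instance).** Let $0<\varepsilon\le1/2$. An instance is *$\varepsilon$-fine* if $\Lambda_{nj}((1-\varepsilon)\theta_{n,A})\le\varepsilon\ell_n$ for every $n$, every top set $A$ with nonzero work on $n$, and every $j\in A$. We then put $\gamma=\sqrt{\varepsilon\log(CJ\kappa/\varepsilon)}$.

**Remark 2 (Examples).** The following instances are fine, provided the stated $\varepsilon$ is at most $1/2$.

- *Exponential times with arbitrary means and any $J$.* Here $\Lambda_{nj}((1-\varepsilon)\theta)\le\log(1/\varepsilon)$ whenever $\Lambda_{nj}(\theta)<\infty$. Hence $\varepsilon=(\log\ell)/\ell$ works.
- *Shifted exponential times with equal $K_j$.* Suppose each shift is at most a fraction $\varepsilon_0$ of $\sum_j\mathbb EX_{n,j,1}$. Since $\theta_{n,[J]}\sum_j\mathbb EX_{n,j,1}\le\ell_n$, the value $\varepsilon=\varepsilon_0+(\log\ell)/\ell$ works.
- *Arbitrary IFR laws.* If each vehicle's tasks come in groups of at least $m$ with the same law and the same $K_j$, then $\varepsilon=1/m$ works.

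## IV. Problem Formulation and Design of PULSE

### A. Optimization Problems

In the *sequencing problem*, the assignment is given and we minimize expected latency.

In the *joint problem*, $K_j=K$ and task $j$ must be assigned to at least $\nu_j\in[N]$ vehicles. If assigned to a vehicle of class $c$, it has a nonzero IFR law with log moment generating function $\Lambda_{cj}$. The assignment is fixed before the times are drawn, and may differ between vehicles of one class.

### B. Stagewise Scheduling through PULSE

*Stage 1: Task Assignment.* Let $T^*$ be the infimum of the $T$ for which the following linear program is feasible, with $0\cdot\infty=0$:

$$
0\le y_{cj}\le1,\qquad \sum_cN_cy_{cj}\ge\nu_j\ \ \forall j,\qquad \sum_jy_{cj}\Lambda_{cj}(\ell_c/T)\le\ell_c\ \ \forall c. \tag{4}
$$

Take a solution at $T^*$. In each class $c$, sort the tasks by decreasing $\Lambda_{cj}(\ell_c/T^*)$. In this order, deal $\lceil N_cy_{cj}\rceil$ copies of each task cyclically to the vehicles of the class. This stage is skipped if the assignment is given.

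*Stage 2: Training Sequence.* Draw independent uniform phases $\varphi_j\in[0,1)$. List the rounds $(j,k)$ by increasing $(k+\varphi_j)/K_j$, and run the list rule on this list $\sigma_\varphi$.

For equal $K_j$, Stage 2 repeats one random permutation of the tasks. By induction, rounds are then released and closed in list order, so no preemption occurs.

### C. Theoretical Guarantees

**Theorem 1 (Optimality of a Common Sequence).** Under Assumptions 1 and 2,

$$
(1-O(\Delta))V^*\le\mathbb ET^{\rm opt}\le\min_\sigma\mathbb ET(\sigma)\le(1+O(\Delta))V^*.
$$

**Theorem 2 (Latency Law).** Under Assumptions 1 and 2, $\Phi\le V^*\le2\Phi$, and the factor 2 cannot be improved. If the instance is $\varepsilon$-fine, then

$$
(1-O(\Delta))\,\Phi\le\mathbb ET^{\rm opt}\le\mathbb ET(\sigma_\varphi)\le\Big(1+\frac1{K_{\min}}+O(\Delta+\gamma)\Big)\Phi .
$$

Call a positive rate vector $r$ *achievable* if, with $K_j=\lceil tr_j\rceil$, the expected latency can be made at most $t+o(t)$ as $t\to\infty$.

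**Corollary 1 (Capacity Region).** Define the polyhedron

$$
\mathcal R=\Big\{r\ge0:\ \sum_{j\in A}r_j\Lambda_{nj}(\theta_{n,A})\le\theta_{n,A}\ \text{ for all } n,A\Big\},
$$

and let $r_{\max}/r_{\min}<\kappa$. If $r$ is achievable, even with clairvoyance, then $(1-O(\Delta))_+\,r\in\mathcal R$. If these instances are $\varepsilon$-fine for large $t$ and $(1+O(\Delta+\gamma))r\in\mathcal R$, then PULSE achieves $r$.

**Theorem 3 (Joint Optimality).** In the joint problem, suppose $\Lambda_{cj}(\ell_c/T^*)\le\varepsilon\ell_c$ for all $c,j$, where $\varepsilon\le1/2$. Then every feasible assignment has $\mathbb ET^{\rm opt}\ge(1-O(\Delta))KT^*$. PULSE has expected latency at most $(1+1/K+O(\Delta+\gamma))KT^*$.

**Proposition 1 (Fleets without Classes).** Drop Assumption 2. Choose any levels with $\sum_ne^{-\ell_n}=s+1$, and use (1) with $C=1$. Then

$$
(1-O(\Delta))\min_n\Phi_n(\ell_n)\le\mathbb ET^{\rm opt}\le(2+O(\Delta))\max_n\Phi_n(\ell_n).
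$$

## V. Analytical Evaluations

Take one class and $J\sim x\ell$ exponential tasks of mean 1, and let $\ell,K\to\infty$. By (3), the optimal time to advance all models by one round is asymptotically

$$
T=\frac{\ell}{1-e^{-\ell/J}}.
$$

We compare two baselines, whose latencies follow from Theorem 1 with a single task.

- *Sequential training* finishes one model at a time and needs asymptotically $J\ell$.
- *Joint aggregation* uses one barrier for all models. It needs asymptotically $\rho_\ell(S)=Jy$, where $y>1$ solves $y-1-\log y=\ell/J$.

**Table II: Limiting latency divided by mean work**

| $x=J/\ell$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Joint aggregation | 4.51 | 3.15 | 2.36 | 1.77 | 1.52 |
| Optimum and PULSE | 2.31 | 1.58 | 1.27 | 1.10 | 1.05 |

For large $x$, the two relative overheads are about $\sqrt{2/x}$ and $1/(2x)$. A small overhead $\eta$ thus needs about $2\ell/\eta^2$ models under joint aggregation. Under optimal scheduling, about $\ell/(2\eta)$ models are necessary and sufficient.

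Dropping stragglers enters the law only by replacing $\log N$ with $\log\frac N{s+1}$. When $\log N\ll J\le N^{o(1)}$, the overhead in this example vanishes even with $s=0$, so no update has to be dropped or stale.

## VI. Conclusion and Future Work

We proved that a common training sequence is asymptotically optimal for synchronous multi-model training, and identified the optimal latency for fine instances with many rounds. These results are limit laws. Their error terms decay only logarithmically in $N$ and give no numerical guarantee at the fleet sizes simulated in [1]. Open directions include finite-size corrections, heavy tails, times correlated through mobility, and the exact constant in Proposition 1.

## Appendix

### A. Notation and Elementary Facts

Among the lemmas, only Lemma 4(a) uses Assumption 2. The others hold for any levels $\ell_n\ge\ell$ with $\sum_ne^{-\ell_n}\le C(s+1)$. Our standing conditions imply $\ell>100$ and $\Delta\ge1/\ell$.

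A sum of independent IFR variables is IFR [19]. For a nonzero IFR variable, $-x^{-1}\log\Pr(X>x)$ increases to some $h\in(0,\infty]$. Its function $\Lambda$ is therefore finite precisely on $[0,h)$ and tends to infinity at $h$. So $\theta_{n,A}$ exists, is unique, and is a point of differentiability of each $\Lambda_{nj}$ with $j\in A$.

The functional $\rho_u$ is monotone, is at least the mean by Jensen's inequality, and is subadditive by Hölder's inequality. For nonnegative variables and $u'\le u$, we have $\rho_{u'}\ge(u'/u)\rho_u$.

Put $Q=2\Phi/K_{\min}$. Taking $A=[J]$ in (2) gives $\theta_{n,[J]}\ge2\ell_n/Q$. Hence

$$
\rho_{\ell_n}\Big(\sum_jX_{n,j,1}\Big)\le Q,\qquad \Lambda_{nj}(1/Q)\le\tfrac12,\qquad \frac{CRQ}{\Gamma}\le\frac\Phi\ell. \tag{5}
$$

For each $m$, a task has at most one round with $\pi(i)<m\le i$. Subadditivity then gives, for $a<m<b$,

$$
\rho^n(a,b)\le\rho^n(a,m)+\rho^n(m,b)+Q.
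$$

It also gives $\rho^n(a,b)\le(b-a)Q$. Both bounds hold for $\rho$ as well.

Call a pair $a<b$ *short* if $b-a\le\Gamma$, and a chain short if all its steps are. By (5), inserting the multiples of $\Gamma$ makes any chain short and lowers its $\rho^n$-weight or $\rho$-weight by at most $\Phi/\ell$.

### B. Key Lemmas

**Lemma 1 (Tightness of the Chernoff Bound).** If $W$ is IFR and $u\ge2$, then

$$
\Pr\Big(W\ge\frac{u-1}{u+\log u}\,\rho_u(W)\Big)\ge e^{-u}.
$$

*Proof.* Let $q=\inf\{x:\Pr(W>x)\le e^{-u}\}$, so that $\Pr(W\ge q)\ge e^{-u}$. If $W\le q$ almost surely, then $\rho_u(W)\le q$ and we are done.

Otherwise the convex function $G(x)=-\log\Pr(W>x)$ is finite near $q$, with $G(0)=0$ and $G(q)=u$. It has a subgradient $h\ge u/q$ at $q$, so $G(x)\ge u+h(x-q)$. Thus $W$ is stochastically dominated by $q+(E-u)/h$, where $E$ is standard exponential. For $\theta=(1-1/u)h$, this gives

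$$
\log\mathbb Ee^{\theta W}\le\theta q-(u-1)+\log u.
$$

Hence $\rho_u(W)\le q+(1+\log u)/\theta\le q(u+\log u)/(u-1)$. ∎

**Lemma 2 (Variational Form).** The maximum in (2) is attained at a top set, and

$$
\Phi_n(u)=\sup\Big\{\frac1\theta\sum_jK_jw_j:\ \theta>0,\ 0\le w_j\le\Lambda_{nj}(\theta),\ \sum_jw_j\le u\Big\}.
$$

In particular, $\Phi_n(u')\ge(u'/u)\Phi_n(u)$ for $u'\le u$.

*Proof.* Omit $n$, and let $\Phi_A$ be the term of (2) for the set $A$. It is attained by the feasible choice $\theta=\theta_A$, $w_j=\Lambda_j(\theta_A)\mathbf 1_{j\in A}$.

Conversely, fix a feasible $(\theta,w)$. If $\sum_j\Lambda_j(\theta)\le u$, the objective is at most $\Phi_{[J]}$, since $\Lambda_j(\theta)/\theta$ is nondecreasing. Otherwise let $k$ be the largest integer for which $A=\{j:K_j\ge k\}$ has $\sum_A\Lambda_j(\theta)>u$, and put $B=\{j:K_j>k\}$. The objective is at most

$$
\psi(\theta)=\frac{ku+\sum_{j\in B}(K_j-k)\Lambda_j(\theta)}{\theta}.
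$$

We have $\theta\ge\theta_A$ and $\psi(\theta_A)=\Phi_A$. If $B$ has no work, $\psi$ is decreasing and $\psi(\theta)\le\Phi_A$. Otherwise $\theta\le\theta_B$ and $\psi(\theta_B)=\Phi_B$. The numerator of $\psi$ is convex, so $\psi$ is quasi-convex and $\psi(\theta)\le\max(\Phi_A,\Phi_B)$. ∎

**Lemma 3 (Charging Argument).** For every list, every vehicle $n$ and every level $\ell_n>0$, some chain has $\rho^n$-weight at least $\Phi_n(\ell_n)$.

*Proof.* Fix $A$ and $\theta=\theta_{n,A}$. Give a round $i$ of task $j\in A$ the weight and cost

$$
w_i=\Lambda_{nj}(\theta),\qquad g_i=\theta\Lambda_{nj}'(\theta)-\Lambda_{nj}(\theta)\ge0.
$$

Other rounds have $w_i=g_i=0$. Write $w(I)$ and $g(I)$ for sums over $I$.

For such a round, any $\vartheta>0$ and any $z_i\in[0,1]$, nonnegativity and the tangent line at $\theta$ give

$$
\Lambda_{nj}(\vartheta)\ge z_i\big(\vartheta(w_i+g_i)/\theta-g_i\big).
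$$

Consequently,

$$
\theta\rho^n(a,b)\ge\sum_{i\in I(a,b)}z_i(w_i+g_i)\quad\text{whenever}\quad\sum_{i\in I(a,b)}z_ig_i\le\ell_n. \tag{6}
$$

Start at $a_0=0$. Let $a_t$ be the first $b$ with $g(I(a_{t-1},b))>\ell_n$, and continue while such a $b$ exists. This gives $a_1<\dots<a_p$, possibly with $p=0$. Append $R$ if $a_p<R$.

On step $t\le p$, apply (6) with $z_i=1$ on $I(a_{t-1},a_t-1)$, and choose $z_{a_t}$ so that the total cost equals $\ell_n$. On the appended step take all $z_i=1$. Then $\theta$ times the weight of the chain is at least

$$
p\,\ell_n+\sum_{t=1}^pw\big(I(a_{t-1},a_t-1)\big)+w\big(I(a_p,R)\big). \tag{7}
$$

A round missing from all the sets in (7) satisfies $\pi(i)<a_t\le i$ for some $t\in[p]$. For each $t$, there is at most one such round per task. The missing rounds therefore have total weight at most $p\sum_{j\in A}\Lambda_{nj}(\theta)=p\,\ell_n$.

Thus (7) is at least $w([R])=\sum_{j\in A}K_j\Lambda_{nj}(\theta)$. Divide by $\theta$ and maximize over $A$. ∎

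**Lemma 4 (Converse against Clairvoyance).**

(a) Under Assumption 2, $\mathbb ET^{\rm opt}\ge(1-O(\Delta))V^*$.

(b) If $u\ge\ell/2$ and $U$ is a set of at least $(s+1)e^u$ vehicles, then $\mathbb ET^{\rm opt}\ge(1-O(\Delta))\min_{n\in U}\Phi_n(u)$.

*Proof.* **Step 1: A bound uniform over closing orders.** Suppose that, for every list and every short pair, we have a deterministic threshold $q(a,b)\in[0,\Gamma Q]$ with

$$
\sum_n\Pr\big(W_n(a,b)\ge q(a,b)\big)\ge(s+1)\Gamma^3. \tag{8}
$$

We claim that

$$
\mathbb ET^{\rm opt}\ge\min_\sigma\max_{\text{short chains}}\sum_tq(a_{t-1},a_t)-8\Phi/\ell. \tag{9}
$$

Say that a pair *fails* if at most $\Gamma s$ vehicles reach its threshold. This number is at most half the mean in (8), so by the Chernoff bound a pair fails with probability at most $e^{-\Gamma^3/8}$.

For each $\sigma$, fix a maximizing short chain and let $F_\sigma$ count its failing steps. The steps involve disjoint sets of rounds, so they fail independently. Hence $\mathbb Ee^{\Gamma^3F_\sigma/8}\le2^R$. There are at most $J^R$ lists, so Jensen's inequality gives

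$$
\mathbb E\max_\sigma F_\sigma\le8R\log(2J)/\Gamma^3\le8R/\Gamma^2.
$$

Now fix the realized times and any schedule. Let $\sigma$ list its rounds by closing times $f_1\le\dots\le f_R$, breaking ties consistently with each task's order, and put $f_0=0$. Every round in $I(a,b)$ is released and closed within $[f_a,f_b]$.

For a short pair, at most $\Gamma s$ vehicles are dropped from one or more of these rounds. If the pair does not fail, some vehicle that reaches the threshold completes them all, so $f_b-f_a\ge q(a,b)$. Sum along the fixed chain of $\sigma$. The failing steps cost at most $\Gamma Q\max_\sigma F_\sigma$, and (5) gives (9).

**Step 2: Part (a).** For a short pair, let class $c$ attain $\rho(a,b)$. Apply Lemma 1 at level $\ell_c-3\log\Gamma\ge(1-3\Delta)\ell_c$. Each vehicle of that class reaches a threshold $q=(1-O(\Delta))\rho(a,b)$ with probability at least $\Gamma^3e^{-\ell_c}$, so (8) holds. Every list has a short chain of $\rho$-weight at least $V^*-\Phi/\ell$, and $\Phi\le V^*$ by Lemma 3. Now (9) gives (a).

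**Step 3: Part (b).** We may assume the minimum is positive. Reducing processing times cannot increase $T^{\rm opt}$. So set the times outside $U$ to zero, and scale those in $U$ until every $\Phi_n(u)$ equals the minimum. Give these vehicles level $u$ and call the common value $\Phi$. The bounds of Appendix A and Step 1 remain valid, with $\ell$ and $\Gamma$ unchanged.

Let $\bar\rho(a,b)$ be the $\lceil|U|/\Gamma^3\rceil$-th largest of the values $\rho^n(a,b)$, $n\in U$. Apply Lemma 1 at level $u-6\log\Gamma\ge(1-12\Delta)u$ to the vehicles with $\rho^n\ge\bar\rho$. This gives (8) with $q=(1-O(\Delta))\bar\rho$.

Fix a list. It has at most $R\Gamma$ short pairs, and for each of them fewer than $|U|/\Gamma^3$ vehicles have $\rho^n>\bar\rho$. By averaging, some $n\in U$ satisfies

$$
\sum_{\text{short pairs}}(\rho^n-\bar\rho)_+\le R\Gamma\cdot\Gamma Q/\Gamma^3\le\Phi/\ell.
$$

Take the chain of Lemma 3 for this vehicle and make it short. Its $\bar\rho$-weight is at least $\Phi-2\Phi/\ell$. Now (9) gives (b). ∎

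**Lemma 5 (Latency of the List Rule).** Every list satisfies $\mathbb ET(\sigma)\le(1+O(\Delta))V(\sigma)$.

*Proof.* Let $v_b$ be the largest $\rho$-weight of a chain from 0 to $b$, with $v_0=0$. Then $v_b-v_a\ge\rho(a,b)$ and $v_R=V(\sigma)$. Put

$$
\lambda=1+10\Delta,\qquad d_b=\lambda v_b+bQ/\Gamma,\qquad Z_n(a,b)=\big(W_n(a,b)-d_b+d_a\big)_+ .
$$

**Step 1: A pathwise bound.** Let $f_i$ be the closing time of position $i$, with $f_0=0$. These times need not be ordered. Put $L_b=\max_{0\le i\le b}(f_i-d_i)$. We show that

$$
L_b\le L_{b-1}+\frac1{s+1}\sum_n\sum_{a<b}Z_n(a,b). \tag{10}
$$

This is immediate if $f_b=f_{\pi(b)}$. Otherwise round $b$ is pending on at least $s+1$ vehicles throughout $[f_{\pi(b)},f_b)$.

For such a vehicle $n$, let $t$ be the earliest time such that, throughout $[t,f_b)$, some round of position at most $b$ is pending on it. During this period the vehicle works continuously on such rounds. By minimality of $t$, all of them were released at time $t$ or later.

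Let $a$ be the least $\pi(i)$ among rounds $i\le b$ released at time $t$ or later. Then $a<b$ and $f_a\ge t$, and all this work belongs to $I(a,b)$. Hence

$$
f_b\le f_a+W_n(a,b)\le d_b+L_{b-1}+Z_n(a,b).
$$

Averaging over $s+1$ such vehicles proves (10). Summing it gives

$$
T(\sigma)\le d_R+\frac1{s+1}\sum_n\sum_{0\le a<b\le R}Z_n(a,b). \tag{11}
$$

**Step 2: Two moment bounds.** Fix $n,a,b$. Write $m=b-a$, and let $\Lambda$ be the log moment generating function of $W=W_n(a,b)$. For every $\theta>0$,

$$
\mathbb EZ_n(a,b)\le\theta^{-1}e^{\Lambda(\theta)-\theta(d_b-d_a)}.
$$

First choose $\theta$ with $(\ell_n+\Lambda(\theta))/\theta\le\rho(a,b)+Q/(2\Gamma)$. Then $1/\theta\le2mQ$. Since $\lambda\le2$, we also have $\theta(d_b-d_a)\ge\lambda(\ell_n+\Lambda(\theta))$. Therefore

$$
\mathbb EZ_n(a,b)\le2mQ\,e^{-\lambda\ell_n}. \tag{12}
$$

Next take $\theta=1/(4\Gamma Q)$. By the exponential series and (5), each summand $X$ of $W$ satisfies

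$$
\mathbb Ee^{\theta X}\le1+\theta\mathbb EX+(\theta Q)^2\mathbb Ee^{X/Q}\le1+\theta\mathbb EX+2(\theta Q)^2.
$$

There are at most $m$ summands, and $d_b-d_a\ge\mathbb EW+mQ/\Gamma$. Therefore

$$
\mathbb EZ_n(a,b)\le4\Gamma Q\,e^{-m/(8\Gamma^2)}. \tag{13}
$$

**Step 3: Summation.** Take the geometric mean of (12) and (13) with weights $1-1/\Gamma$ and $1/\Gamma$. Since $\lambda(1-1/\Gamma)\ge1+9\Delta$ and $e^{-\Delta\ell_n}\le1/\Gamma$,

$$
\mathbb EZ_n(a,b)\le4Q\,\Gamma^{-8}e^{-\ell_n}\,m\,e^{-m/(8\Gamma^3)}.
$$

Use $\sum_{m\ge1}me^{-m/x}\le x^2$ and $\sum_ne^{-\ell_n}\le C(s+1)$. The last term of (11) then has mean at most $256\,CRQ/\Gamma^2=O(\Phi/\ell)$. Finally, $d_R\le\lambda V(\sigma)+\Phi/\ell$, and $\Phi\le V(\sigma)$ by Lemma 3. ∎

**Lemma 6 (Staggered Lists).**

(a) The list $\sigma_0$ with all phases zero has $V(\sigma_0)\le2\Phi$.

(b) Let $0<\varepsilon\le1/2$ and $H>0$, and suppose the vehicles have at most $P$ distinct profiles (laws and level). Suppose that for every $n$ and every top set $A$ there are $\theta>0$ and $(w_j)_{j\in A}$ with

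$$
\Lambda_{nj}(\theta)\le\min(w_j,\varepsilon\ell_n),\qquad\sum_Aw_j=(1-\varepsilon)\ell_n,\qquad\sum_AK_jw_j\le\theta H. \tag{14}
$$

Then $\mathbb EV(\sigma_\varphi)\le\big(1+1/K_{\min}+O(\sqrt{\varepsilon\log(PJ\kappa/\varepsilon)})\big)H$.

*Proof.* **Step 1: Windows.** Give round $(j,k)$ the window $[(k-1+\varphi_j)/K_j,\ (k+\varphi_j)/K_j]$. Let $x_i$ be the right endpoint for position $i$, and let $x_0=0$. The rounds in $I(a,b)$ have their windows inside $[x_a,x_b]$.

Put $t=x_b-x_a$ and $A=\{j:K_jt\ge1\}$. Let $m_j$ count the rounds of task $j$ in $I(a,b)$. Then $m_j\le K_jt$, and $m_j=0$ outside $A$. If $A$ has no work on $n$, then $\rho^n(a,b)=0$, so assume it has some.

**Step 2: Part (a).** At $\theta=\theta_{n,A}$,

$$
\ell_n+\sum_Am_j\Lambda_{nj}(\theta)=\sum_A(1+m_j)\Lambda_{nj}(\theta)\le2t\sum_AK_j\Lambda_{nj}(\theta)\le2t\theta\Phi.
$$

So $\rho(a,b)\le2\Phi(x_b-x_a)$. Sum along a chain and use $x_R=1$.

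**Step 3: Reduction to a discrepancy.** For (b), rescale processing times so that $H=1$. Take $\theta,w$ from (14), with one choice per profile and top set. Put $\beta_j=\Lambda_{nj}(\theta)$ and

$$
D_{n,A}(x)=\frac1{\ell_n}\sum_{j\in A}\beta_j\big(\lfloor K_jx-\varphi_j\rfloor+1-K_jx\big).
$$

For $j\in A$, the interval $[x_a,x_b]$ contains at least one point of $(\mathbb Z+\varphi_j)/K_j$, and $m_j$ is at most the number of such points minus one. Writing $D=D_{n,A}$ and $D(x^-)$ for a left limit, we get

$$
\sum_Am_j\beta_j\le\sum_A(K_jt-1)\beta_j+\ell_n\big(D(x_b)-D(x_a^-)\big).
$$

Since $K_jt\ge1$ on $A$, (14) bounds the sum on the right by $\theta t-(1-\varepsilon)\ell_n$.

Let $\tau=1/\min_AK_j$, so that $\tau\le\min(t,1/K_{\min})$. By (14), $\ell_n/\theta\le2\tau$. Hence

$$
\rho^n(a,b)\le t+2\tau\big(\varepsilon+|D(x_a^-)|+|D(x_b)|\big).
$$

Define

$$
M(z)=\varepsilon+\max_{n,A}\ \sup_{|x-z|\le2/K_{\min}}|D_{n,A}(x)|.
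$$

Integrating $M$ over $[x_a,x_a+\tau]$ and over $[x_b-\tau,x_b]$ gives $\rho(a,b)\le t+4\int_{x_a}^{x_b}M$. Since $x_R\le1+1/K_{\min}\le2$,

$$
V(\sigma_\varphi)\le1+\frac1{K_{\min}}+4\int_0^2M(z)\,dz. \tag{15}
$$

**Step 4: Bounding the discrepancy.** For fixed $x$, $D(x)$ is a sum of independent centered terms whose ranges have lengths $\beta_j/\ell_n$. The squares of these lengths sum to at most $\varepsilon$.

The function $D(x)+K_{\max}x$ is nondecreasing. So the supremum in $M(z)$ is within $\varepsilon$ of a maximum over a grid of mesh at most $\varepsilon/K_{\max}$, with at most $4\kappa/\varepsilon+2$ points. There are at most $PJ$ functions $D$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$
\mathbb EM(z)\le2\varepsilon+\sqrt{\tfrac\varepsilon2\log\big(2PJ(4\kappa/\varepsilon+2)\big)}.
$$

Substituting into (15) proves (b). ∎

### C. Proofs of the Main Results

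*Proof of Theorem 1.* Combine Lemmas 4(a) and 5. ∎

*Proof of Theorem 2.* Lemmas 3 and 6(a) give $\Phi\le V^*\le2\Phi$. With Theorem 1, this gives the lower bound on $\mathbb ET^{\rm opt}$.

For a fine instance, convexity shows that (14) holds with $H=\Phi$, $P=C$,

$$
\theta=(1-\varepsilon)\theta_{n,A},\qquad w_j=(1-\varepsilon)\Lambda_{nj}(\theta_{n,A}).
$$

If $A$ has no work on $n$, any nonnegative weights with the required sum and any large $\theta$ will do. Lemmas 5 and 6(b) give the upper bound.

For sharpness, take one class and one half-normal task, so that $\Lambda(\theta)=\theta^2/2+O(1)$. As $\ell\to\infty$, we have $V^*=K\rho_\ell(X)\sim K\sqrt{2\ell}$ and $\Phi\sim K\sqrt{\ell/2}$. ∎

*Proof of Corollary 1.* By (2), $\Phi/t$ converges to the least $\alpha$ with $r\in\alpha\mathcal R$. Apply Theorem 2, whose errors $\Delta$ and $\gamma$ do not depend on $t$. ∎

*Proof of Theorem 3.* Put $\theta_c=\ell_c/T^*$. The *load* of a class-$c$ vehicle is the sum of $\Lambda_{cj}(\theta_c)$ over its tasks. All $\Lambda_{cj}$ are finite and continuous near $\theta_c$. By compactness, (4) is feasible at $T^*$.

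**Step 1: Lower bound.** Given an assignment, let $y_{cj}$ be the fraction of class $c$ that holds task $j$. Some class $c$ has average load at least $\ell_c$, since otherwise $y$ would be feasible for some $T<T^*$.

Loads in this class are at most $J\ell_c$. So a fraction at least $1/(J\ell)\ge1/\Gamma$ of its vehicles have load at least $(1-1/\ell)\ell_c$. Call this set $U$ and put $u=(1-\Delta)\ell_c$. Then $|U|\ge(s+1)e^u$, and every load in $U$ is at least $u$. Lemma 2 gives $\Phi_n(u)\ge Ku/\theta_c=(1-\Delta)KT^*$ for $n\in U$. Apply Lemma 4(b).

**Step 2: Upper bound.** Since $\lceil N_cy_{cj}\rceil\le N_c$, no vehicle receives a task twice in Stage 1, and all demands are met. Since $N_c\ge J$, the average load in class $c$ is at most $(1+\varepsilon)\ell_c$.

Each copy that a vehicle receives after its first is no larger than the average of the $N_c$ copies dealt just before it. These blocks of copies are disjoint, so every load is at most $(1+2\varepsilon)\ell_c$. The tasks occupy consecutive arcs of the cyclically ordered class, so there are at most $P=C(J+1)$ profiles.

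The only top set is $[J]$. At $\theta=\frac{1-\varepsilon}{1+2\varepsilon}\theta_c$, convexity gives $\sum_j\Lambda_{nj}(\theta)\le(1-\varepsilon)\ell_c$. Choose $w_j\ge\Lambda_{nj}(\theta)$ with sum exactly $(1-\varepsilon)\ell_c$. Then (14) holds with $H=(1+2\varepsilon)KT^*$. Lemmas 5 and 6(b) finish the proof. ∎

*Proof of Proposition 1.* Lemmas 5 and 6(a) give the upper bound.

For the lower bound, let $U_i=\{n:i\le\ell_n<i+1\}$ for integers $i\ge\lfloor\ell\rfloor$. Since $\sum_{i\ge2}i^{-2}<1$, some $i$ has $\sum_{n\in U_i}e^{-\ell_n}\ge(s+1)/i^2$. Put $u=i-2\log i$. Then $u\ge\ell/2$ and $|U_i|\ge(s+1)e^u$, and $u\ge(1-O(\Delta))\ell_n$ for all $n\in U_i$. Apply Lemmas 2 and 4(b). ∎
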